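# Limit theorems for omnibus embeddings of heterogeneous exchangeable random graphs

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Mathematical Background
   - 2.1 Exchangeable multiple graph model
   - 2.2 Omnibus embeddings and their population counterparts
3. Previous work
   - 3.1 CLTs for omnibus embeddings of low-rank models
4. Present work
   - 4.1 CLT for omnibus embeddings of heterogeneous graphs
   - 4.2 CLT with an estimated covariance
   - 4.3 Failure of the CLT without a gap
   - 4.4 CLT for dampened and directed omnibus embeddings
5. Future work

Appendix A: Proofs

## 1 Introduction

The omnibus embedding of Levin et al. [11] represents several graphs on a common vertex set in one Euclidean space. It arranges weighted averages of the adjacency matrices in a block matrix and keeps the leading singular vectors, so that each vertex receives one point per graph. The method is mainly used to find differences between graphs, for instance along a time series. Most of its distribution theory, however, assumes that all the graphs have the same low-rank mean.

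Under that assumption, Pantazis [12] obtained a central limit theorem (CLT) for a dampened omnibus matrix designed for time series, and asked for a CLT for asymmetric omnibus matrices. Later work allows general symmetric weights and correlated graphs [13], or, for the classical weights, means that differ by a diagonal rescaling [5].

We prove a CLT for every omnibus matrix, symmetric or not, in a model where the graphs may have unrelated means. Each graph has its own measurable link function, with no condition on rank, smoothness or definiteness. The graphs may be directed, and the edges joining a given pair of vertices may depend on each other arbitrarily across graphs. The only structural hypothesis is a gap after the $d$-th singular value of the population operator, where $d$ is the embedding dimension. The error bound is nonasymptotic and does not depend on the number of graphs.

The limiting covariance has two explicit parts. One comes from edge noise and extends the formulas of [11, 12, 13]. The other comes from the sampling of the vertices. It correlates distinct vertices, and it can be the larger of the two. We construct a consistent estimator of the full covariance from the omnibus matrix alone. We also show that, apart from one degenerate case, a tie between positive singular values at the embedding dimension prevents the embedding from having any deterministic limit.

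Section 2 sets up the model and Section 3 reviews earlier results. Section 4 states the new theorems and applies them to the matrices of [12]. Section 5 lists open questions. The proofs of the theorems are in Appendix A.

## 2 Mathematical Background

We write $[n]=\{1,\dots,n\}$, and $\mathcal O_d$ for the orthogonal group. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Rows of block matrices are indexed by pairs $(s,i)$, where $s$ is the block and $i$ is the vertex. For such a matrix $Y$, the row $Y_{s,i}$ is treated as a column vector, and $Y_a$ is the $a$-th column. A kernel and its integral operator share one symbol.

### 2.1 Exchangeable multiple graph model

**Definition 2.1 (Exchangeable multiple graph model).** Let $\xi_1,\dots,\xi_n$ be i.i.d. from a distribution $F$ on a standard Borel space $\mathcal X$. Let $A^{(1)},\dots,A^{(m)}\in[0,1]^{n\times n}$ have zero diagonals. Given $\xi=(\xi_i)$, suppose that the vectors
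$$\big(A^{(q)}_{ij},A^{(q)}_{ji}\big)_{q\in[m]},\qquad i<j,$$
are independent with laws $Q(\xi_i,\xi_j)$. Here $Q$ is a probability kernel, and $Q(y,x)$ is obtained from $Q(x,y)$ by swapping the two entries of each pair. We write
$$\mathbb E[A^{(q)}_{ij}\mid\xi]=\rho\,W_q(\xi_i,\xi_j),\qquad i\ne j,$$
with a sparsity factor $\rho\in(0,1]$ and measurable functions $W_q:\mathcal X^2\to[0,1]$.

By the Aldous–Hoover theorem [8, Chapter 7], the case $\rho=1$ contains the restriction to $[n]$ of every ergodic, vertex-exchangeable $m$-tuple of infinite random graphs. The joint random dot product graph (JRDPG) is the special case of undirected binary graphs with $\xi_i=X_i\in\mathbb R^d$ and $W_q(x,y)=x^Ty$ for all $q$.

### 2.2 Omnibus embeddings and their population counterparts

**Definition 2.2 (Omnibus embedding).** Let $c_{stq}$, $s,t,q\in[m]$, be real weights, scaled so that $\sum_q|c_{stq}|\le1$. The omnibus matrix $M\in\mathbb R^{mn\times mn}$ has blocks
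$$M_{st}=\sum_q c_{stq}A^{(q)}.$$
For $d<n$, let $S_M=\operatorname{diag}(\hat\sigma_1,\dots,\hat\sigma_d)$ contain its $d$ largest singular values, with left and right singular vectors $U_M$ and $V_M$. The omnibus embedding is
$$\hat Z=\begin{bmatrix}U_MS_M^{1/2}\\ V_MS_M^{1/2}\end{bmatrix}\in\mathbb R^{2mn\times d}.$$

Blocks $1,\dots,m$ form the left embedding, and blocks $m+1,\dots,2m$ form the right embedding. For symmetric $M$, the left embedding is the usual $\mathrm{ASE}(M,d)$. Three choices of weights will recur:

- *classical* [11]: $M_{st}=(A^{(s)}+A^{(t)})/2$;
- *dampened* [12, Definition 4.2]: $M_{st}=M_{ts}=(A^{(s)}+(t-1)A^{(t)})/t$ for $s\le t$;
- *directed* [12, Definition 5.1]: $M_{st}=(|s-t|A^{(s)}+A^{(t)})/(|s-t|+1)$.

**Definition 2.3 (Population embedding).** Consider the kernel
$$k(s,x;t,y)=\sum_qc_{stq}W_q(x,y)$$
on $[m]\times\mathcal X$, equipped with the product of the uniform distribution and $F$. Let $1\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$ be its singular values, with orthonormal left and right singular functions $u_a$ and $v_a$. On $\Omega=[2m]\times\mathcal X$, define
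$$\psi_a(s,x)=\sqrt{\sigma_a}\,u_a(s,x),\qquad \psi_a(m+s,x)=\sqrt{\sigma_a}\,v_a(s,x),\qquad s\in[m].$$
The population embedding is $\psi=(\psi_1,\dots,\psi_d)^T$.

Let $\nu$ be the product of the uniform distribution on $[2m]$ and $F$. Define a symmetric kernel on $\Omega$ by
$$K(s,x;m+t,y)=K(m+t,y;s,x)=2k(s,x;t,y),\qquad s,t\in[m],$$
with $K=0$ when both block indices lie in the same half of $[2m]$. The nonzero eigenvalues of $K$ on $L^2(\nu)$ are the nonzero numbers $\pm\sigma_a$. Moreover,
$$K\psi_a=\sigma_a\psi_a,\qquad \int\psi\psi^T\,d\nu=\Lambda:=\operatorname{diag}(\sigma_1,\dots,\sigma_d).$$
For $\sigma_a>0$ we use the version of $\psi_a$ for which the first identity holds at every point. It satisfies $|\psi_a|\le2/\sqrt{\sigma_a}$.

**Remark 1.** The embedding is determined only up to an orthogonal transformation. Throughout, $\Psi$ is the matrix with rows $\psi(s,\xi_i)$, and $O\in\mathcal O_d$ minimizes $\|\hat ZO-\sqrt\rho\,\Psi\|_F$. The same $O$ serves for all rows of both embeddings.

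## 3 Previous work

### 3.1 CLTs for omnibus embeddings of low-rank models

For a JRDPG with $\Delta=\mathbb E[X_1X_1^T]$ invertible, put
$$\Sigma^{(\rho)}(x)=\Delta^{-1}\,\mathbb E\big[x^TX_1(1-\rho\,x^TX_1)X_1X_1^T\big]\,\Delta^{-1}.$$
For conditionally independent graphs and $\rho=1$, Levin et al. [11] showed that the rows of the classical embedding have limiting covariance $\frac{m+3}{4m}\Sigma^{(1)}(X_i)$. The result that we improve is the following.

**Theorem 1** (Pantazis [12, Theorem 3]). *Consider a fixed number $m$ of conditionally independent graphs from a JRDPG with $\rho=1$. Align the dampened omnibus embedding with the embedding of the corresponding matrix of edge probabilities. Then $\sqrt n$ times row $(s,i)$ of the difference converges in distribution to $\mathcal N\big(0,m^{-2}\Phi(s)\Sigma^{(1)}(X_i)\big)$, where $H_s=\sum_{q=s}^m q^{-1}$ and*
$$\Phi(s)=(s-1)^2+m-s+2(s-2)H_s+\frac{3s-1}{s^2}+\sum_{q=s+1}^m q^{-2}+H_s^2 .$$

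Pantazis et al. [13] extended this to symmetric convex weights and edge-correlated graphs, and [14] studies how to choose the weights. Both papers keep one set of latent positions for all graphs.

The closest result for unequal means is due to Draves and Sussman [5]. They compute the bias of the classical embedding and prove a CLT for conditionally independent graphs with $W_q(x,y)=x^TC^{(q)}y$, where each $C^{(q)}$ is diagonal. Their analysis includes a fluctuation of the bias caused by the random latent positions, which is a precursor of the term $\Gamma$ below. For the unfolded embedding, which up to scaling corresponds to $M_{st}=A^{(t)}$, CLTs are known for finite-rank models [6, 7].

For a single graph, Xie [17] gives Berry–Esseen bounds in the low-rank case. Tang and Cape [15] prove a row-wise CLT for kernels of infinite rank. Their centering is the embedding of the realized probability matrix, so the sampling of the vertices does not contribute to their limit. The effect of that sampling on eigenvalues is studied in [1, 4, 10], and its effect on spectral projections of noiseless kernel matrices is studied in [9].

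## 4 Present work

### 4.1 CLT for omnibus embeddings of heterogeneous graphs

Suppose that $\sigma_d-\sigma_{d+1}\ge\gamma>0$. We first describe the two ways in which a vertex $j$ influences the embedding of a vertex $i$.

The first is through the edges between them. For all $i,j$ put $E^{(q)}_{ij}=A^{(q)}_{ij}/\rho-W_q(\xi_i,\xi_j)$. In analogy with $K$, let
$$e(s,i;m+t,j)=e(m+t,j;s,i)=2\sum_qc_{stq}E^{(q)}_{ij},\qquad s,t\in[m],$$
with $e=0$ within each half. For $s\in[2m]$, define
$$f_{ij}(s)=\frac1{2m}\sum_{t=1}^{2m}e(s,i;t,j)\,\Lambda^{-1}\psi(t,\xi_j)\in\mathbb R^d.$$

The second is through the part of the kernel that the embedding discards,
$$B(\omega,\omega')=K(\omega,\omega')-\psi(\omega)^T\psi(\omega').$$
The spectrum of $B$ is bounded above by $\sigma_{d+1}$, so $G_a=B(\sigma_a-B)^{-1}$ exists for $a\le d$. With $B_\omega=B(\omega,\cdot)$, its kernel is
$$G_a(\omega,\omega')=\sigma_a^{-1}\Big(B(\omega,\omega')+\big\langle B_\omega,(\sigma_a-B)^{-1}B_{\omega'}\big\rangle_{L^2(\nu)}\Big).\tag{1}$$
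Define $h(s,x;y)\in\mathbb R^d$ by
$$h(s,x;y)_a=\frac1{2m}\sum_{t=1}^{2m}G_a(s,x;t,y)\,\psi_a(t,y).$$

The corresponding covariances are
$$\Sigma_{ss'}(x)=\rho\,\mathbb E\big[f_{12}(s)f_{12}(s')^T\mid\xi_1=x\big],$$
$$\Gamma(s,x;s',x')=\rho\int h(s,x;y)\,h(s',x';y)^T\,dF(y).$$

**Theorem 2** (CLT for omnibus embeddings of heterogeneous graphs). *In the setting of Definitions 2.1–2.3, suppose that $\sigma_d-\sigma_{d+1}\ge\gamma>0$. Put*
$$T_{s,i}=\sqrt n\,\big(O^T\hat Z_{s,i}-\sqrt\rho\,\psi(s,\xi_i)\big),\qquad \varepsilon=\frac{\sqrt{n\rho+\log n}}{n\rho}.$$
*Fix rows $(s_1,i_1),\dots,(s_p,i_p)\in[2m]\times[n]$. There is a constant $C$, depending only on $d$, $\gamma$ and $p$, for which the following hold.*

*(a) For every row $(s,i)$,*
$$\mathbb E\min\Big\{1,\Big|T_{s,i}-\sqrt{\frac\rho n}\sum_{j=1}^n\big(f_{ij}(s)+h(s,\xi_i;\xi_j)\big)\Big|\Big\}\le C\varepsilon .$$

*(b) Let $T=(T_{s_l,i_l})_{l\le p}$ and $\xi_I=(\xi_{i_l})_{l\le p}$. Let $\mathcal V$ be the $pd\times pd$ matrix with blocks*
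$$\mathcal V_{ll'}=\mathbf 1\{i_l=i_{l'}\}\,\Sigma_{s_ls_{l'}}(\xi_{i_l})+\Gamma(s_l,\xi_{i_l};s_{l'},\xi_{i_{l'}}),$$
*and let $\mathsf N$ be an independent standard normal vector in $\mathbb R^{pd}$. Then*
$$\big|\mathbb E\,g(\xi_I,T)-\mathbb E\,g(\xi_I,\mathcal V^{1/2}\mathsf N)\big|\le C\varepsilon$$
*for every measurable $g(x,z)$ that is $C^3$ in $z$, with all $z$-derivatives of orders $0$ to $3$ bounded by $1$.*

*(c) Let $\tilde Z$ and $\tilde O$ be defined as $\hat Z$ and $O$, with each $A^{(q)}$ replaced by $(\rho W_q(\xi_i,\xi_j))_{i,j}$. Then (a) and (b) hold for $\sqrt n\,(O^T\hat Z_{s,i}-\tilde O^T\tilde Z_{s,i})$ in place of $T_{s,i}$, with $h$ and $\Gamma$ replaced by zero.*

For a fixed model, part (b) says that $T$ converges to the Gaussian mixture $\mathcal N(0,\mathcal V)$. Part (c) uses the centering of Theorem 1. The number of graphs, the weights and the model may all change with $n$. The error tends to zero when $n\rho/\sqrt{\log n}\to\infty$, and it is $O((n\rho)^{-1/2})$ when $n\rho\ge\log n$.

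**Remark 2.** Let $(\lambda_r,\phi_r)$ be the orthonormal eigenpairs of $B$ with $\lambda_r\neq0$. Write $\langle\phi,\phi'\rangle_y=\frac1{2m}\sum_t\phi(t,y)\phi'(t,y)$. Expanding $G_a$ gives
$$h(\omega;y)_a=\sum_r\frac{\lambda_r}{\sigma_a-\lambda_r}\,\phi_r(\omega)\,\langle\phi_r,\psi_a\rangle_y\quad\text{in }L^2(\nu\otimes F).\tag{2}$$
Hence $\Gamma$ vanishes almost everywhere if and only if $\langle\phi_r,\psi_a\rangle_y=0$ for all $r$, all $a\le d$ and almost every $y$. Since $h$ is bounded, $\Gamma$ is also negligible when $\rho\to0$.

**Example 1.** The term $\Gamma$ can dominate even for two one-dimensional random dot product graphs. Let $\xi_i=\pm1$ with equal probabilities, label the graphs by $\tau=\pm1$, and give vertex $i$ the latent position $\frac12+\frac38\tau\xi_i$ in graph $\tau$. Take $\rho=1$ and conditionally independent graphs. The three weightings of Section 2.2 coincide for $m=2$.

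In the orthonormal basis $1,\tau x,x,\tau$, the operator $k$ is
$$\frac14\begin{bmatrix}1&3/8\\3/8&0\end{bmatrix}\oplus\frac14\begin{bmatrix}9/16&3/8\\3/8&0\end{bmatrix},$$
with eigenvalues $9/32$, $-1/32$, $3/16$ and $-3/64$. For $d=1$, we have $\psi(\tau,x)=\frac3{\sqrt{320}}(3+\tau x)$ on both halves. Eigenfunctions of $K$ that change sign between the halves contribute nothing to (2). We obtain
$$h(\tau,x;y)=\frac3{\sqrt{320}}\cdot\frac{(39x+20\tau)y}{7},\qquad f_{ij}(\tau)=\frac{(9+\tau\xi_j)E^{(\tau)}_{ij}+(3-\tau\xi_j)E^{(-\tau)}_{ij}}{\sqrt{45}}.$$
At $\tau=x=1$, this gives $\Sigma\approx0.287$ and $\Gamma\approx1.998$. Two distinct vertices of this type have limiting correlation about $0.87$. A nominal 95% interval for $\psi$ that accounts only for edge noise has limiting coverage of about 51%.

### 4.2 CLT with an estimated covariance

The matrix $\mathcal V$ depends on the whole spectrum of $K$ and on the dependence between the graphs. Both are unknown in practice. The following estimator, in the spirit of the infinitesimal jackknife, uses only $M$ and $d$.

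**Definition 4.1 (Covariance estimator).** Let $\Pi_j$ be the coordinate projection of $\mathbb R^{2mn}$ onto the $2m$ rows of vertex $j$, and put
$$\hat R=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}-\tfrac12\hat Z\hat Z^T .$$
Let $\hat D^{j}\in\mathbb R^{2mn\times d}$ have columns
$$\hat D^j_a=(\hat\sigma_aI-\hat R)^{-1}\hat R\,\Pi_j\hat Z_a,$$
with $\hat D^j=0$ if one of the inverses does not exist. Define
$$\hat{\mathcal V}_{ll'}=n\sum_{j=1}^n\hat D^j_{s_l,i_l}\big(\hat D^j_{s_{l'},i_{l'}}\big)^T .$$

**Theorem 3** (CLT with an estimated covariance). *Consider any sequence of models as in Theorem 2, with $d$, $\gamma$ and $p$ fixed and $\varepsilon\to0$. Then*
$$O^T\hat{\mathcal V}_{ll'}O=\mathcal V_{ll'}+O_P(\varepsilon).$$
*For fixed $b\in\mathbb R^p$, put $\mathcal V_b=\sum_{l,l'}b_lb_{l'}\mathcal V_{ll'}$, define $\hat{\mathcal V}_b$ likewise, and let*
$$z=\sum_lb_l\big(\hat Z_{s_l,i_l}-\sqrt\rho\,O\psi(s_l,\xi_{i_l})\big).$$
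*If $\|\mathcal V_b^{-1}\|=O_P(1)$, then $n\,z^T\hat{\mathcal V}_b^{-1}z\xrightarrow{\mathcal D}\chi^2_d$.*

For example, under the hypothesis that vertex $i$ has the same population embedding in graphs $s$ and $s'$, the choice $b=(1,-1)$ gives $z=\hat Z_{s,i}-\hat Z_{s',i}$. The statistic is then computable from the data, and it remains valid when other vertices change.

### 4.3 Failure of the CLT without a gap

**Theorem 4.** *Fix $m$, $F$, the functions $W_q$ and the weights, and let $\sqrt n\,\rho\to\infty$. Suppose that $\sigma_d=\sigma_{d+1}>0$, and put $J=\{a:\sigma_a=\sigma_d\}$. Suppose also that, for $y$ in a set of positive $F$-measure, the matrix*
$$\mathsf G(y)=\big(\langle\psi_a,\psi_b\rangle_y\big)_{a,b\in J}$$
*is not a multiple of the identity. Then there are no measurable function $\chi:[m]\times\mathcal X\to\mathbb R^d$ and random matrices $O_n\in\mathcal O_d$ such that*
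$$\rho^{-1/2}O_n^T\hat Z_{s,i}-\chi(s,\xi_i)\to0\quad\text{in probability}$$
*for all $s\in[m]$ and every fixed $i$.*

Thus the gap cannot be removed from Theorem 2, even if one changes the centering function or weakens the rate. The condition on $\mathsf G$ is automatic for a single graph with a positive semidefinite kernel, because $\mathsf G(y)$ then has rank at most one.

### 4.4 CLT for dampened and directed omnibus embeddings

For $s\in[m]$, put $\alpha(s,q)=\sum_tc_{stq}$ and $\alpha(m+s,q)=\sum_tc_{tsq}$.

**Corollary 1.** *Consider a JRDPG with $\Delta$ invertible, in which $A^{(q)}_{ij}$ and $A^{(q')}_{ij}$ have conditional correlation $r_{qq'}$. Let every block of $M$ be a convex combination of the graphs, with no symmetry required. Then Theorem 2 holds with $\gamma=\lambda_{\min}(\Delta)$, $\psi(s,x)=x$, $\Gamma=0$ and*
$$\Sigma_{ss'}(x)=\frac1{m^2}\Big(\sum_{q,q'}\alpha(s,q)\,r_{qq'}\,\alpha(s',q')\Big)\Sigma^{(\rho)}(x),\qquad s,s'\in[2m].$$

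*Proof.* Rotate the latent space so that $\Delta$ is diagonal with nonincreasing entries. Since $k(s,x;t,y)=x^Ty$, we have $\Lambda=\Delta$, $\sigma_{d+1}=0$ and $\psi(s,x)=x$. The eigenfunctions $\phi_r$ change sign between the two halves, so $h=0$ by (2). Finally,
$$f_{ij}(s)=m^{-1}\sum_q\alpha(s,q)E^{(q)}_{ij}\,\Delta^{-1}X_j,$$
and taking covariances gives the formula. ∎

For the dampened matrix, $\alpha(s,q)$ equals $1/s$ for $q<s$, $s-1+H_s$ for $q=s$, and $1-1/q$ for $q>s$. The squares of these numbers sum to $\Phi(s)$, which recovers Theorem 1.

For the directed matrix, put $\beta_{sq}=1/(1+|s-q|)$ and $\beta_s=\sum_{q\ne s}\beta_{sq}$. For conditionally independent graphs, row $(s,i)$ of the left and right embeddings has covariance $\Sigma^{(\rho)}(X_i)$ multiplied, respectively, by
$$\frac{(m-\beta_s)^2+\sum_{q\ne s}\beta_{sq}^2}{m^2}\qquad\text{and}\qquad\frac{(1+\beta_s)^2+\sum_{q\ne s}(1-\beta_{sq})^2}{m^2}.$$
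This answers the question in [12, Section 5.1]. Theorem 2 also applies to both matrices when the latent positions change over time.

## 5 Future work

Theorems 2 and 4 leave open the case $\sigma_d=0$, and ties for which $\mathsf G(y)$ is almost surely a multiple of the identity. We have kept $d$ and $\gamma$ fixed and have considered finitely many rows. For a single graph, [15] gives bounds that are uniform over the rows and allow $d$ to grow. It would be useful to have such bounds around the population embedding in the present model.

## Appendix A: Proofs

We expand the embedding in a mean-square norm and then pass to a single row by exchangeability. That passage is borrowed from [2, 16]. The main work is to identify the term $h$ and to control the remainder without any regularity of the kernel.

### A.1 Notation and moment bounds

Constants $C$ depend only on $d$, $\gamma$ and $p$. We may assume $\varepsilon\le1$. Put $\delta=(n\rho)^{-1/2}$, so that $n^{-1/2}\le\delta\le\varepsilon$, and put $N=2mn$.

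The functions $\psi$, $B$ and $G_a$ are bounded by $C$. By (1), the kernel $G_a$ is symmetric and $G_a(\cdot,\omega')=(\sigma_a-B)^{-1}B_{\omega'}$. Hence, for $a,b\le d$, the following hold at every point:
$$B\psi_b=0,\qquad G_a\psi_b=0,\qquad \sigma_aG_a=B+BG_a.\tag{3}$$

Fix $s\in[2m]$. For a matrix $Y$ with $N$ rows, define
$$Y^*=Y^T/N,\qquad \|Y\|_0^2=\frac1N\|Y\|_F^2,\qquad \|Y\|_s^2=\|Y\|_0^2+\frac1n\sum_i|Y_{s,i}|^2 .$$
Then $\|Y^*Y'\|_F\le\|Y\|_0\|Y'\|_0$. The operator norm from $\|\cdot\|_0$ to $\|\cdot\|_s$ is written $\|\cdot\|_{0\to s}$. It dominates the spectral norm.

Let $[B]$ be the $N\times N$ matrix with entries $B(t,\xi_i;t',\xi_j)/N$, and use the same notation for other kernels. Note that $\|[B]\|_{0\to s}\le C$ and $\|\Psi\|_s\le C$. Let $\mathcal E$ have entries $e(t,i;t',j)/N$. Then
$$\mathcal M:=\frac1{mn\rho}\begin{bmatrix}0&M\\M^T&0\end{bmatrix}=\Psi\Psi^*+R,\qquad R:=[B]+\mathcal E .$$
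Define
$$L_a=\sigma_a^{-1}\mathcal E+[G_a],\qquad \Xi_a=[BG_a]-[B][G_a]-\sigma_a^{-1}[B]\mathcal E .$$
The last identity in (3) gives
$$(\sigma_aI-R)L_a=R+\Xi_a-\mathcal EL_a.\tag{4}$$
Let $D^j$ be the $N\times d$ matrix with columns $L_a\Pi_j\Psi_a$, and let $D=\sum_jD^j$. By construction,
$$D^j_{t,i}=n^{-1}\big(f_{ij}(t)+h(t,\xi_i;\xi_j)\big).\tag{5}$$
Finally, put
$$\eta=\|\Psi^*\Psi-\Lambda\|_F+\|R\Psi\|_s+\|D\|_0,\qquad \zeta=\|\Psi^*R\Psi\|_F+\sum_{a\le d}\|\Xi_a\Psi_a\|_s .$$

**Lemma 1.** *The following bounds hold.*

1. $\mathbb E\|\mathcal E\|_{0\to s}^2\le C\varepsilon^2$.
2. $\mathbb P\big(\lambda_{\max}([B])>\sigma_{d+1}+\gamma/4\big)\le C/n$.
3. $\mathbb E\eta^2\le C\delta^2$ *and* $\mathbb E\zeta^2\le C\delta^4$.
4. $\sum_j\mathbb E\|D^j\|_s^2\le C\delta^2$ *and* $\sum_j\mathbb E\|\Xi_a\Pi_j\Psi_a\|_s^2\le C\delta^4$.

*Proof. Part 1.* We use the following result of Bandeira and van Handel [3, Corollary 3.12 and Remark 3.13]. Let $H$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. If the variances in each row sum to at most $v$, then
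$$\mathbb P(\|H\|\ge C_0\sqrt v+t)\le ne^{-t^2/C_0},\qquad t>0,$$
for a universal constant $C_0$. In particular, $\mathbb E\|H\|^2\le C(v+\log n)$.

Apply this, given $\xi$, to the symmetric dilations of the strictly upper and strictly lower triangular parts of $\rho E^{(q)}$, with $v=n\rho$. The diagonal part of $E^{(q)}$ has norm at most $1$. Hence $\mathbb E\|E^{(q)}/n\|^2\le C\varepsilon^2$.

By Minkowski's inequality, each $n\times n$ block $e_{tt'}$ of $e$ satisfies $\mathbb E\|e_{tt'}/n\|^2\le C\varepsilon^2$. Put $\theta_t=\frac1{2m}\sum_{t'}\|e_{tt'}/n\|^2$. Cauchy–Schwarz gives
$$\|\mathcal E\|_{0\to s}^2\le\theta_s+\frac1{2m}\sum_t\theta_t,$$
which proves part 1.

*Part 2.* Choose a constant $b\ge\max(1,\sup|B|)$, and put $\mu=\sigma_{d+1}+\gamma/4$. Consider the nonnegative polynomial
$$\pi(\lambda)=\lambda^2\Big(\frac{\lambda+b}{\mu+b}\Big)^{2\kappa}.$$
The spectrum of $B$ lies in $[-b,\sigma_{d+1}]$, and $\operatorname{tr}B^2\le b^2$. Therefore
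$$\operatorname{tr}\pi(B)\le b^2\Big(\frac{2b}{2b+\gamma/4}\Big)^{2\kappa}\le\frac{\gamma^2}{32}$$
for a suitable integer $\kappa=\kappa(d,\gamma)$. On the other hand, $\lambda_{\max}([B])>\mu$ implies $\operatorname{tr}\pi([B])\ge\gamma^2/16$.

For $2\le r\le2\kappa+2$, the trace $\operatorname{tr}[B]^r$ is the average over $(i_1,\dots,i_r)\in[n]^r$ of a function of $(\xi_{i_1},\dots,\xi_{i_r})$ bounded by $b^r$. A term with distinct indices has mean $\operatorname{tr}B^r$, and terms with disjoint index sets are independent. Thus
$$\mathbb E(\operatorname{tr}[B]^r-\operatorname{tr}B^r)^2\le C/n.$$
The polynomial $\pi$ involves only these powers and has bounded coefficients. Chebyshev's inequality proves part 2.

*Parts 3 and 4.* We bound second moments entry by entry. First consider variables of the form
$$z_{ij}=\sum_q\big(b_{ijq}E^{(q)}_{ij}+b'_{ijq}E^{(q)}_{ji}\big),\qquad \sum_q(|b_{ijq}|+|b'_{ijq}|)\le C,$$
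whose coefficients are functions of $\xi$. For $i\ne j$, they are conditionally centered, with conditional variance at most $C/\rho$ by Minkowski's inequality. They are conditionally independent for different unordered pairs, and $|z_{ii}|\le C$. Hence
$$\mathbb E\Big(\frac1n\sum_jz_{ij}\Big)^2\le C\delta^2,\qquad \mathbb E\Big(\frac1{n^2}\sum_{j,l}z_{jl}\Big)^2\le\frac{C}{n^2\rho}\le C\delta^4.\tag{6}$$
The entries of $\mathcal E\Psi$ have the first form. Those of $\Psi^*\mathcal E\Psi$ and $[B]\mathcal E\Psi$ have the second.

By (3), an entry in row $(t,i)$ of $[B]\Psi$ or $[G_a]\Psi$ is an average over $j$ of bounded terms. Given $\xi_i$, the terms with $j\ne i$ are independent and centered. The entry therefore has second moment at most $C/n$. The same bound holds for the entries of $\Psi^*\Psi-\Lambda$. This proves the bound on $\eta$.

Again by (3), an entry of $([BG_a]-[B][G_a])\Psi_a$ or of $\Psi^*[B]\Psi$ has the form
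$$n^{-2}\sum_{l,j}\varphi(\xi_i,\xi_l,\xi_j).\tag{7}$$
Here $|\varphi|\le C$, and $\varphi$ integrates to zero in each of its last two arguments. Expand the square of (7). A term has mean zero if some index value other than $i$ occurs exactly once, and only $O(n^2)$ terms remain. So (7) has second moment at most $C/n^2\le C\delta^4$. Together with (6), this proves the bound on $\zeta$.

By (5), each entry of $D^j$ has second moment at most $C/(n^2\rho)$. This gives the first bound in part 4.

An entry of $([BG_a]-[B][G_a])\Pi_j\Psi_a$ is (7) with $j$ fixed. Given $\xi_i$ and $\xi_j$, its terms with $l\notin\{i,j\}$ are independent and centered, so its second moment is at most $C/n^3$. An entry of $[B]\mathcal E\Pi_j\Psi_a$ has the form $n^{-2}\sum_lz_{jl}$, so by (6) its second moment is at most $C\delta^2/n^2$. Summing over $j$ gives the second bound in part 4. ∎

### A.2 A deterministic expansion

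For a sufficiently small constant $\eta_0=\eta_0(d,\gamma)>0$, define the event
$$\mathcal G=\big\{\lambda_{\max}([B])\le\sigma_{d+1}+\gamma/4,\ \ \|\mathcal E\|_{0\to s}\le\gamma/4,\ \ \eta\le\eta_0\big\}.$$
Lemma 1 gives $\mathbb P(\mathcal G^c)\le C\varepsilon^2$.

On $\mathcal G$ we have $\lambda_{\max}(R)\le\sigma_d-\gamma/2$ and $\|R\|_{0\to s}\le C$. Put $\mathcal LY=Y\Lambda-RY$. Working column by column gives $\|Y\|_0\le(2/\gamma)\|\mathcal LY\|_0$. Since $Y\Lambda=\mathcal LY+RY$, it follows that
$$\|Y\|_s\le C\|\mathcal LY\|_s\qquad\text{for all }Y\in\mathbb R^{N\times d}.\tag{8}$$

**Lemma 2.** *Let $Z=\rho^{-1/2}\hat ZO$ and $\Theta=Z-\Psi$. On $\mathcal G$, we have $\hat\sigma_d>\hat\sigma_{d+1}$, and $Z$ does not depend on the choice of singular vectors. Moreover,*
$$\|\Theta\|_s\le C\eta,\qquad \|Z^*Z-\Psi^*\Psi\|_F\le C(\eta^2+\zeta),$$
$$\|\Theta-D\|_s\le C\big(\eta^2+\zeta+\eta\,\|\mathcal E\|_{0\to s}\big).$$

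*Proof. Step 1: a preliminary bound.* Since $\Psi\Psi^*$ has rank at most $d$, Weyl's inequality gives
$$\lambda_{d+1}(\mathcal M)\le\lambda_{\max}(R)\le\sigma_d-\gamma/2.$$
On the column space of $\Psi$, which has dimension $d$, the Rayleigh quotient of $\mathcal M$ is at least $\sigma_d-C\eta$. So $\lambda_d(\mathcal M)\ge\sigma_d-\gamma/4$ if $\eta_0$ is small. In particular, $\hat\sigma_d>\hat\sigma_{d+1}$.

Let $P$ be the spectral projection of $\mathcal M$ for its $d$ largest eigenvalues. Put $\bar Z=\rho^{-1/2}\hat Z$ and $\hat\Lambda=S_M/(mn\rho)$. Then
$$\bar Z^*\bar Z=\hat\Lambda,\qquad \mathcal M\bar Z=\bar Z\hat\Lambda,\qquad \bar Z\bar Z^*=P\mathcal MP,$$
and both $\hat\Lambda$ and its inverse are bounded by $C$.

The matrix $\mathcal M\Psi-\Psi\Lambda=\Psi(\Psi^*\Psi-\Lambda)+R\Psi$ has $\|\cdot\|_0$-norm at most $C\eta$. On the range of $I-P$, each $\sigma_aI-\mathcal M$ is at least $\gamma/2$. Hence $\|\Psi-P\Psi\|_0\le C\eta$.

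Write $P\Psi=\bar ZH$ with $H\in\mathbb R^{d\times d}$. Then $H^T\hat\Lambda H=\Lambda+O(\eta)$, so $H$ and $H^{-1}$ are bounded. It follows that
$$\|R\bar Z\|_0=\|RP\Psi H^{-1}\|_0\le C\eta.$$
Multiply the identity $\bar Z\bar Z^*=\bar ZHH^T\bar Z^*+PRP$ by $\bar Z^*$ on the left and by $\bar Z$ on the right. This gives
$$\hat\Lambda(I-HH^T)\hat\Lambda=\bar Z^*R\bar Z=O(\eta).$$
Thus $H$ is within $C\eta$ of an orthogonal matrix. The minimality of $O$ now yields $\|\Theta\|_0\le C\eta$, and hence $\|Z^*Z-\Lambda\|_F\le C\eta$.

The matrix $\bar Z^*\Psi=\hat\Lambda H$ is invertible, so $O$ is its unique orthogonal polar factor and $Z^*\Psi$ is symmetric. Any two choices of $\bar Z$ differ by an orthogonal factor on the right, so they give the same $Z$.

*Step 2: the expansion.* The matrix $S=\Theta^*\Psi$ is symmetric, and $\|S\|_F\le C\eta$. From $\mathcal MZ=ZZ^*Z$ we obtain
$$RZ=(ZZ^*-\Psi\Psi^*)Z=\Theta Z^*Z+\Psi\Theta^*Z .$$
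Equivalently,
$$\mathcal L\Theta=R\Psi-\Theta(Z^*Z-\Lambda)-\Psi S-\Psi\Theta^*\Theta.\tag{9}$$
By (8), $\|\Theta\|_s\le C\eta+C\eta\|\Theta\|_s$. For small $\eta_0$, this proves the first bound.

Multiply (9) on the left by $\Psi^*$. Since $\Psi^*\Theta=S$ and $\Psi^*R\Theta=(R\Psi)^*\Theta=O(\eta^2)$, we get
$$S\Lambda+\Lambda S=\Psi^*R\Psi+O(\eta^2).$$
The $(a,b)$ entry on the left is $(\sigma_a+\sigma_b)S_{ab}$. Hence $\|S\|_F\le C(\zeta+\eta^2)$. The second bound follows from $Z^*Z-\Psi^*\Psi=2S+\Theta^*\Theta$.

Returning to (9), we now have $\|\mathcal L\Theta-R\Psi\|_s\le C(\eta^2+\zeta)$. By (4), the matrix $\mathcal LD-R\Psi$ has columns $\Xi_a\Psi_a-\mathcal ED_a$, so its $\|\cdot\|_s$-norm is at most $\zeta+\eta\|\mathcal E\|_{0\to s}$. Applying (8) to $\Theta-D$ proves the third bound. ∎

### A.3 Proof of Theorem 2

*(a)* Relabelling the vertices preserves the joint law of the latent variables and the graphs, and it leaves $\mathcal G$ invariant. On $\mathcal G$, it permutes the rows within each block of $\Theta-D$, because $Z$ is uniquely determined. Therefore
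$$\mathbb E\big[\mathbf 1_{\mathcal G}|(\Theta-D)_{s,i}|\big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\frac1n\sum_{i'}|(\Theta-D)_{s,i'}|\Big]\le\mathbb E\big[\mathbf 1_{\mathcal G}\|\Theta-D\|_s\big]\le C\delta\varepsilon .$$
The last step uses Lemmas 1 and 2 and Cauchy–Schwarz. Now $T_{s,i}=\Theta_{s,i}/\delta$, and by (5) the normalized sum in (a) equals $D_{s,i}/\delta$. Since $\mathbb P(\mathcal G^c)\le C\varepsilon^2$, part (a) follows.

*(b)* Let $I=\{i_1,\dots,i_p\}$ and
$$w_j=\sqrt\rho\,\big(f_{i_lj}(s_l)+h(s_l,\xi_{i_l};\xi_j)\big)_{l\le p}\in\mathbb R^{pd}.$$
These vectors satisfy
$$|w_j|\le C\rho^{-1/2},\qquad \mathbb E[|w_j|^2\mid\xi_I]\le C.\tag{10}$$
By (a), replacing $T$ with $n^{-1/2}\sum_jw_j$ changes the expectation of $g$ by at most $C\varepsilon$. Removing the terms with $j\in I$ changes it by at most $Cn^{-1/2}$.

Given $\xi_I$, the vectors $w_j$ with $j\notin I$ are i.i.d. They are centered, because $\mathbb E[f_{ij}(s)\mid\xi]=0$ and, by (3), $\int h(s,x;y)\,dF(y)=0$. The first of these facts also shows that the $f$ terms are uncorrelated with the $h$ terms. For $i\ne i'$, the terms $f_{ij}$ and $f_{i'j}$ are independent given $\xi$. Hence the conditional covariance of $w_j$ is $\mathcal V$.

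Following Lindeberg, replace these vectors one at a time by conditionally independent $\mathcal N(0,\mathcal V)$ vectors. By (10), $\mathbb E[|w_j|^3\mid\xi_I]\le C\rho^{-1/2}$ and $\|\mathcal V\|\le C$. Taylor's formula bounds the cost of each replacement by $Cn^{-3/2}\rho^{-1/2}$, so the total cost is at most $C\delta$. The resulting vector has conditional law $\mathcal N(0,(1-|I|/n)\mathcal V)$. Removing the factor $1-|I|/n$ costs at most $C/n$.

*(c)* The proof of (a) applies with $\mathcal E=0$. It gives the expansion of $\tilde O^T\tilde Z_{s,i}$ with the same $h$ terms and no $f$ terms. Subtract this from (a), and repeat the proof of (b) with $h=0$. ∎

### A.4 Proof of Theorem 3

Work on $\mathcal G$. The eigenvalues of $\hat R$ are at most $\hat\sigma_{d+1}<\hat\sigma_d$, so the inverses in Definition 4.1 exist. Put $Y^j=\rho^{-1/2}\hat D^jO$, and define
$$R'=\frac{\hat R}{mn\rho}=\mathcal M-ZZ^*=R-\Theta Z^*-\Psi\Theta^*,\qquad \mathcal L'Y=YZ^*Z-R'Y .$$
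Definition 4.1 says that $\mathcal L'Y^j=R'\Pi_jZ$. By Lemma 2, $\|(\mathcal L'-\mathcal L)Y\|_s\le C\eta\|Y\|_s$. Thus (8) also holds for $\mathcal L'$ if $\eta_0$ is small. Using (4), we find
$$\begin{aligned}\mathcal L'(Y^j-D^j)={}&R\Pi_j\Theta-\Theta Z^*\Pi_jZ-\Psi\Theta^*\Pi_jZ\\&-(\Xi_a\Pi_j\Psi_a)_{a\le d}+\mathcal ED^j-(\mathcal L'-\mathcal L)D^j .\end{aligned}$$

We bound the six terms in the norm $(\sum_j\|\cdot\|_s^2)^{1/2}$, using $\sum_j\|\Pi_jY\|_0^2=\|Y\|_0^2$.

- Cauchy–Schwarz gives $\|[B]\Pi_j\|_{0\to s}\le Cn^{-1/2}$. So the first term is at most $C(\|\mathcal E\|_{0\to s}+n^{-1/2})\eta$.
- We have $\max_j\|\Pi_jZ\|_0\le C(n^{-1/2}+\eta)$, and $\|Y^*\Pi_jZ\|_F\le\|\Pi_jY\|_0\|\Pi_jZ\|_0$ for every $Y$. So the second and third terms are at most $C(n^{-1/2}+\eta)\eta$.
- By Lemma 1, the last three terms are $O_P(\delta^2)$, $O_P(\varepsilon\delta)$ and $O_P(\delta^2)$.

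It follows that $\sum_j\|Y^j-D^j\|_s^2=O_P(\delta^2\varepsilon^2)$.

For any $x>0$, the event that $\mathcal G$ holds and this sum is at most $x\delta^2\varepsilon^2$ is invariant under relabelling. Averaging over vertices on this event as in A.3, and applying Markov's inequality, gives
$$\sum_j|(Y^j-D^j)_{s,i}|^2=O_P(\delta^2\varepsilon^2)$$
for each chosen row. Also $\sum_j|D^j_{s,i}|^2=O_P(\delta^2)$ by (5). Cauchy–Schwarz now yields
$$O^T\hat{\mathcal V}_{ll'}O=\delta^{-2}\sum_jY^j_{s_l,i_l}(Y^j_{s_{l'},i_{l'}})^T=\Big(\frac1n\sum_jw_jw_j^T\Big)_{ll'}+O_P(\varepsilon).$$

By (10), $\mathbb E[|w_j|^4\mid\xi_I]\le C/\rho$, and the terms with $j\in I$ contribute $O_P(1/n)$. Chebyshev's inequality, applied given $\xi_I$, shows that $n^{-1}\sum_jw_jw_j^T=\mathcal V+O_P(\delta)$. This proves the first claim.

For the second, let $\varphi$ be smooth and compactly supported, and let $c>0$. Apply Theorem 2(b) to a constant multiple of
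$$g(\xi_I,T)=\mathbf 1\{\lambda_{\min}(\mathcal V_b)\ge c\}\,\varphi\Big(\mathcal V_b^{-1/2}\sum_lb_lT_{s_l,i_l}\Big).$$
Passing to the limit along the sequence and then letting $c\to0$ shows that $\mathcal V_b^{-1/2}\sqrt n\,O^Tz\xrightarrow{\mathcal D}\mathcal N(0,I_d)$. The first claim and Slutsky's theorem complete the proof. ∎

### A.5 Proof of Theorem 4

Realize all the models on one infinite sequence $\xi_1,\xi_2,\dots$. Since $k$ is compact, $d'=\max J$ is finite and $\sigma_{d'}>\sigma_{d'+1}$. In this proof, $\psi$, $\Psi$, $\Lambda$, $O$ and $Z$ refer to dimension $d'$, to which Theorem 2 and Lemma 2 apply. The $d$-dimensional embedding $\hat Z$ consists of the first $d$ columns of the unaligned $d'$-dimensional embedding.

Put $P_n=O^T\operatorname{diag}(I_d,0)O$. This matrix projects onto an invariant subspace of $Z^*Z$ carrying its $d$ largest eigenvalues. By Theorem 2(a),
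$$\rho^{-1}\hat Z_{s,i}^T\hat Z_{t,j}=Z_{s,i}^TP_nZ_{t,j}=\psi(s,\xi_i)^TP_n\psi(t,\xi_j)+o_P(1).$$

Suppose that $\chi$ and $O_n$ exist. Then, for all $s,t\in[m]$ and fixed $i,j$,
$$\psi(s,\xi_i)^TP_n\psi(t,\xi_j)\to\chi(s,\xi_i)^T\chi(t,\xi_j)\quad\text{in probability}.$$
The functions $u_a$ are orthonormal. So the vectors $\psi(s,\xi_i)$ with $s\in[m]$ and odd $i\le r$ span $\mathbb R^{d'}$ with probability tending to one as $r\to\infty$. It follows that $P_n$ converges in probability to a projection $P_\infty$ that is a function of the odd-indexed latent variables. By the same argument, $P_\infty$ is a function of the even-indexed ones. It is therefore deterministic.

Since $\sqrt n\,\delta^2\to0$, Lemmas 1 and 2 give
$$\mathbb G_n:=\sqrt n\,(Z^*Z-\Lambda)=\sqrt n\,(\Psi^*\Psi-\Lambda)+o_P(1)\xrightarrow{\mathcal D}\mathbb G .$$
Here $\mathbb G$ is a centered Gaussian matrix whose $J\times J$ block has the covariance of $\mathsf G(\xi_1)$.

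Let $P^J$ be the coordinate projection onto $\mathbb R^J$, and let $P_n^J$ be the spectral projection of $Z^*Z$ for the eigenvalues with indices in $J$. The Davis–Kahan theorem gives $\|P_n^J-P^J\|=O_P(n^{-1/2})$. Since $\Lambda-\sigma_dI$ vanishes on $\mathbb R^J$, unit vectors $w,w'$ in the range of $P_n^J$ satisfy
$$\sqrt n\,w^T(Z^*Z-\sigma_dI)w'=w^T\mathbb G_nw'+O_P(n^{-1/2}).\tag{11}$$

The projections $P_nP_n^J$ and $(I-P_n)P_n^J$ converge in probability to deterministic projections. Their limiting ranges are orthogonal and sum to $\mathbb R^J$, and both are nonzero because $d,d+1\in J$. Take a unit vector $u$ in the first range and a unit vector $v$ in the second. Choose unit vectors $u_n\to u$ and $v_n\to v$ in the ranges of $P_nP_n^J$ and $(I-P_n)P_n^J$. The ordering of the eigenvalues gives
$$u_n^TZ^*Zu_n\ge v_n^TZ^*Zv_n,\qquad u_n^T(Z^*Z-\sigma_dI)v_n=0 .$$

By (11), almost surely $u^T\mathbb Gu-v^T\mathbb Gv\ge0$ and $u^T\mathbb Gv=0$. A nonnegative centered Gaussian variable is zero, so both variables have variance zero. Since $\mathbb E\,\mathsf G(\xi_1)=\sigma_dI$, we conclude that
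$$u^T\mathsf G(y)u=v^T\mathsf G(y)v,\qquad u^T\mathsf G(y)v=0\qquad\text{for almost every }y.$$
Letting $(u,v)$ range over a countable dense set of such pairs shows that $\mathsf G(y)$ is a multiple of the identity for almost every $y$. This contradicts the hypothesis. ∎

## References

[1] B. Aalipur. Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584, 2026.

[2] A. Athreya, C. E. Priebe, M. Tang, V. Lyzinski, D. J. Marchette, and D. L. Sussman. A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhyā A*, 78:1–18, 2016.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability*, 44(4):2479–2506, 2016.

[4] A. Chatterjee and J. Huang. Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs. arXiv:2401.01866, 2024.

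[5] B. Draves and D. L. Sussman. Bias-variance tradeoffs in joint spectral embeddings. arXiv:2005.02511, 2020.

[6] I. Gallagher, A. Jones, and P. Rubin-Delanchy. Spectral embedding for dynamic networks with stability guarantees. *Advances in Neural Information Processing Systems*, 34, 2021.

[7] A. Jones and P. Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455, 2020.

[8] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

[9] V. Koltchinskii. Asymptotics of spectral projections of some random matrices approximating integral operators. In *High Dimensional Probability*, Birkhäuser, 1998.

[10] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6(1):113–167, 2000.

[11] K. Levin, A. Athreya, M. Tang, V. Lyzinski, Y. Park, and C. E. Priebe. A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. arXiv:1705.09355, 2017.

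[12] K. Pantazis. Limit theorems for omnibus embeddings of multiple random graphs. PhD candidacy exam prospectus.

[13] K. Pantazis, A. Athreya, J. Arroyo, W. N. Frost, E. S. Hill, and V. Lyzinski. The importance of being correlated: implications of dependence in joint spectral inference across multiple networks. *Journal of Machine Learning Research*, 23, 2022.

[14] K. Pantazis, M. Trosset, W. N. Frost, C. E. Priebe, and V. Lyzinski. Optimizing the induced correlation in omnibus joint graph embeddings. arXiv:2409.17544, 2024.

[15] M. Tang and J. Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.

[16] M. Tang and C. E. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *The Annals of Statistics*, 46(5):2360–2415, 2018.

[17] F. Xie. Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840, 2021.
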